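# Exactly Optimal Cost-sensitive Boosting and its Applications

Claude

*Autonomous unpublished manuscript*

## Abstract

When misclassification costs vary and no vote of the base hypotheses is perfect, boosting methods are usually designed by choosing a convex surrogate, without knowing how much this choice loses. We determine the best guarantee that any algorithm can obtain from $T$ calls to a base learner. The answer is exact for every $T$, every number of classes, every finite set of cost vectors and every Lipschitz measure of the quality of a vote. A potential-based method attains it with the same $T$ calls, in polynomial time for a fixed cost matrix. As applications, we find one convex loss that dominates all convex surrogates, and we determine how well the cost of the best plurality vote can be approximated.

## 1 Introduction

A lender, a fraud examiner or a physician pays different amounts for different mistakes, and the amounts change from one case to the next. Lozano and Abe [15] approached such problems by boosting. Their target was the cost of the plurality vote of an ensemble $H$. Since this target is not convex, they minimized the $p$-norm loss $\sum_y H(y|x)^pC_{x,y}$, proved convergence for that loss, and expected a large $p$ to bring it near the target. This leaves the underlying question open. With $T$ calls to the base learner, how small a cost can be guaranteed in terms of the best vote, and which method guarantees it?

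To our knowledge, exact answers for finite $T$ exist only under weak learning conditions that apply to every example. Freund's boost-by-majority [9] is optimal for two classes in that setting. Drifting games [20] extend its analysis, and Mukherjee and Schapire [17] use them to obtain multi-class boosters that are optimal within a game with a prescribed voting rule. Bressan et al. [3, 4] characterize which cost-sensitive weak guarantees can be boosted when the labels are realizable.

For imperfect votes the known results are of other kinds. BrownBoost [10] adapts boost-by-majority to give up on hard examples. Agnostic boosting now has nearly optimal sample size [5], and omnipredictors [11] compete with all convex losses for two classes. The hinge loss is optimal within a factor of two among convex binary losses [2], convex potentials can fail under label noise [14], and optimal rounding factors between pairs of losses are characterized in [12]. None of these results identifies the best that an arbitrary algorithm can do with $T$ calls.

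In this paper we identify it. Let $\Phi[H]$ be the average of any Lipschitz function of the vote and of the conditional distribution of the costs. We prove that the least worst-case excess of a booster's cost over $\Phi[H]$ is

$$\max_{\pi\ \text{calibrated}}\big\{\text{Bayes cost of }\pi-E_\pi\Phi\big\}.$$

Here $\pi$ describes a *single* example and the $T$ labels that it receives (Theorem 4.3). The lower bound allows unlimited computation, arbitrary optimization queries and arbitrary ways of combining the answers. The matching method only reweights the sample. It is a descendant of boost-by-majority, whose guarantee is a special case.

The lower bound needs a new construction. Freund's adversary makes independent mistakes, and we show that independent mistakes are not the worst case once margins vary. The worst case is a dependent sequence of hypotheses, which a fixed class with an exact optimizer must release in the correct order. We enforce the order by surrounding each hypothesis with noisy copies and applying reverse hypercontractivity [16]. Revealing one layer per query is an idea from optimization lower bounds [18]. Turning every dual solution into a hard instance is in the spirit of Raghavendra's theorem [19].

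We then return to the questions of [15]. Gradient boosting on one explicit convex loss matches, with polynomially more calls for a fixed cost matrix, the guarantees of all boosters for all loss functions at once (Theorem 4.5). The cost of the best plurality vote with margin $\gamma$ can be approximated within a finite factor, for general costs on $k$ classes, exactly when $\gamma>1-2/k$. We compute the best factor (Theorem 5.1).

## 2 Preliminaries

Let $Y=\{1,\dots,k\}$ with $k\ge2$. Let $\Delta$ be the simplex over $Y$, with vertices $e_y$ and center $u$. Fix a finite set $\mathcal C\subset[0,1]^k$ of $\ell\ge2$ cost vectors, where $c_y$ is the cost of predicting $y$. These may be the rows of a cost matrix or, for example-dependent costs, all vectors of a given precision.

An *instance* consists of a finite set $X$, a distribution $D$ on $X\times\mathcal C$, and a base class $\mathcal F\subseteq Y^X$. We write $\nu_x$ for the conditional law of $c$ given $x$. A stochastic hypothesis $h:X\to\Delta$ has

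$$\mathrm{cost}(h)=E_D\langle h(x),c\rangle .$$

A *vote* is a convex combination $H(x)=\sum_{f\in\mathcal F}w_fe_{f(x)}$. Its *profile* is the law of $(H(x),\nu_x)$, which generalizes the margin distribution. Profiles are laws on $\Omega=\Delta\times\Delta(\mathcal C)$. We give $\Omega$ the metric $\|m-m'\|_1+\|\nu-\nu'\|_1$ and compare profiles in the corresponding Wasserstein distance.

A *benchmark* is a function $\Phi:\Omega\to\mathbb R$, and $\Phi[H]=E\,\Phi(H(x),\nu_x)$. We write $\Phi(m,c)$ when $\nu$ is the point mass at $c$. A benchmark is a *loss* if $\Phi(m,\nu)=\sum_c\nu(c)\Phi(m,c)$. Losses need not be convex. Benchmarks that are not losses express assumptions on the noise, for instance by penalizing the distance from $(m,\nu)$ to a permitted set.

A *$T$-call booster* is a randomized algorithm that is told $X$ and a bound $N\ge\max(2,|\mathcal F|)$. It receives $n$ independent examples from $D$, where $n$ may depend arbitrarily on $N$ but not on $X$. It then makes $T$ adaptive calls. In each call it specifies a linear order on $Y^X$ and receives the full table of the first member of $\mathcal F$ in that order. Finally it outputs any $h:X\to\Delta$.

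Minimizing a weighted cost on the sample is one such call, and it is the only kind that our methods use. Our main object is

$$\mathrm{Reg}_T(\Phi)=\inf_{T\text{-call boosters}}\ \sup_{X,D,\mathcal F,N,H}\big\{E\,\mathrm{cost}(h)-\Phi[H]\big\}.\tag{1}$$

We use two standard facts.

- *Minimax theorem* [21]. If a function on a product of two convex sets is continuous and affine in each argument, and one of the sets is compact, then infimum and supremum may be exchanged.
- *Maximal inequality.* For $Q$ functions with values in an interval of length $a$, the expected largest one-sided deviation between sample mean and true mean is at most $a\sqrt{\ln Q/(2n)}$.

## 3 Methodology

### 3.1 Weighting Plans and Their Cost Functionals

A *plan* assigns a weight vector $g_{\sigma,c}\in\mathbb R^k$ to each label string $\sigma$ of length less than $T$ and each $c\in\mathcal C$. It also assigns a prediction $q_{\mathbf y}\in\Delta$ to each $\mathbf y\in Y^T$.

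To execute the plan, in round $t$ we put $\sigma_i=(f_1(x_i),\dots,f_{t-1}(x_i))$ and request

$$f_t\in\arg\min_{f\in\mathcal F}\sum_{i=1}^n g_{\sigma_i,c_i}(f(x_i)).\tag{2}$$

Adding a constant to each weight vector makes this an ordinary cost-sensitive problem with nonnegative costs. The output is $h(x)=q_{(f_1(x),\dots,f_T(x))}$.

The *functional* $\phi$ of the plan is defined by

$$\Lambda(m,c,\mathbf y)=\langle q_{\mathbf y},c\rangle+\sum_{t=1}^T\langle g_{y_{<t},c},\,m-e_{y_t}\rangle,\qquad \phi(m,\nu)=\max_{\mathbf y\in Y^T}\sum_c\nu(c)\Lambda(m,c,\mathbf y).\tag{3}$$

It is Lipschitz, and it is convex in $m$.

**Proposition 3.1.** *Suppose that all weights of a plan lie in $[-G,G]$, and let $\varepsilon_n=\sqrt{T\ln N/(2n)}$. For every instance and every vote $H$,*

$$E\,\mathrm{cost}(h)\le\phi[H]+4TG\,\varepsilon_n\qquad\text{and}\qquad E\,\mathrm{cost}(h)\le E_D\,\phi(H(x),c)+\varepsilon_n .$$

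*Proof.* Evaluate $\Lambda$ at $m=H(x)$ and $y_t=f_t(x)$, and let $W(x,c)$ be the resulting sum over $t$. Thus $\Lambda=\langle h(x),c\rangle+W$. The minimizer in Eq. 2 does at least as well as the average member of $H$, so the sample mean $\hat EW$ is nonnegative. Hence

$$\mathrm{cost}(h)=E_D\Lambda-E_DW\le\phi[H]+(\hat EW-E_DW).$$

There are at most $N^T$ possible functions $W$, with values in $[-2TG,2TG]$. The maximal inequality gives the first bound.

For the second, note that $\hat E\langle h(x),c\rangle\le\hat E\Lambda\le\hat E\phi(H(x),c)$, and apply the maximal inequality to the at most $N^T$ possible outputs. □

The proof only needs $f_t$ to do as well as $H$. If its average weight exceeds that of $H$ by at most $\epsilon_t$, both bounds increase by $\sum_t\epsilon_t$.

### 3.2 Calibrated Sequences

Let $\pi$ be a law of $(m,\nu,\mathbf y)$ on $\Omega\times Y^T$. Given these variables, draw $c$ from $\nu$. The *profile* of $\pi$ is its marginal on $\Omega$, and its *Bayes cost* is

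$$R(\pi)=\min_{q:Y^T\to\Delta}E_\pi\langle q_{\mathbf y},c\rangle .$$

We call $\pi$ *calibrated* if

$$E_\pi[e_{y_t}\mid y_{<t},c]=E_\pi[m\mid y_{<t},c]\qquad(t=1,\dots,T).\tag{4}$$

To someone who knows the cost vector and the earlier labels, the next label then looks like that of a random member of the vote. Drawing the labels independently from $m$ is one way to satisfy Eq. 4. Calibrated laws form a weakly compact set and $R$ is continuous, so for Lipschitz $\Phi$ we may define

$$v_T(\Phi)=\max_{\pi\text{ calibrated}}\{R(\pi)-E_\pi\Phi\}.\tag{5}$$

The weights of a plan are Lagrange multipliers for Eq. 4. The next result shows that polynomially bounded multipliers suffice.

**Proposition 3.2.** *Let $\Phi$ be $L$-Lipschitz, let $0<\eta<1$, and put $G=k\ell T/\eta^2$. Some plan with weights in $[-G,G]$ satisfies*

$$\phi\le\Phi+v_T(\Phi)+(2+4L)\eta\quad\text{on }\Omega .$$

*Proof.* For any law $\pi$ and any prefix $\sigma$ of length $t-1$ with positive probability, put

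$$r_{\sigma,c}=E_\pi[\nu(c)(m-e_{y_t})\mid y_{<t}=\sigma].$$

Let $\xi(\pi)=\sum_\sigma\Pr_\pi(\sigma)\sum_c\|r_{\sigma,c}\|_1$, where $\sigma$ ranges over prefixes of length less than $T$. Then $\pi$ is calibrated exactly when $\xi(\pi)=0$. The minimax theorem, over plans with weights in $[-G,G]$, gives

$$\min_{g,q}\max_\Omega(\phi-\Phi)=\min_{g,q}\max_\pi E_\pi[\Lambda-\Phi]=\max_\pi\{R(\pi)-G\xi(\pi)-E_\pi\Phi\}.\tag{6}$$

We bound the right side by repairing an arbitrary $\pi$. Call $\sigma$ *bad* if $\sum_c\|r_{\sigma,c}\|_1>1/G$. The probability that $\mathbf y$ has a bad prefix is at most $G\xi(\pi)$. Put $\lambda=\eta/T$, and for each prefix that is not bad define

$$\kappa_{\sigma,c}=\frac{\ell(1-\lambda)}{\eta\lambda}\Big[(1-\eta)r_{\sigma,c}+\frac\eta\ell\sum_{c'}r_{\sigma,c'}\Big].$$

The coordinates of this vector sum to zero, and $\|\kappa_{\sigma,c}\|_1\le\ell/(\eta\lambda G)=1/k$. Therefore $u+\kappa_{\sigma,c}\in\Delta$.

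Draw $(m,\nu,\mathbf y)\sim\pi$ and set $m'=(1-\lambda)m+\lambda u$. Independently, with probability $\eta$, *mark* the example with a uniform $c^*\in\mathcal C$ and let $\nu'$ be the point mass at $c^*$. Otherwise let $\nu'=\nu$. The example starts *active*. Given the current prefix $\sigma$, generate $y'_t$ as follows.

- If the example is inactive or $\sigma$ is bad, draw $y'_t$ from $m'$. The example is inactive from then on.
- Otherwise, with probability $1-\lambda$, set $y'_t=y_t$ and keep the example active. With probability $\lambda$, make it inactive, and draw $y'_t$ from $u+\kappa_{\sigma,c^*}$ if it is marked and from $u$ if it is not.

We claim that the law $\pi'$ of $(m',\nu',\mathbf y')$ is calibrated. A step of the first kind contributes zero to the mean of $\nu'(c)(m'-e_{y'_t})$. Now condition on a step of the second kind at $\sigma$. The coins used so far are independent of everything else, so $(m,\nu,\mathbf y)$ has law $\pi(\cdot\mid\sigma)$ and the mark is still independent. The conditional mean is therefore

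$$(1-\eta)(1-\lambda)r_{\sigma,c}+\frac\eta\ell\Big[(1-\lambda)\sum_{c'}r_{\sigma,c'}-\lambda\kappa_{\sigma,c}\Big]=0,$$

which proves the claim.

We have $(\nu',\mathbf y')=(\nu,\mathbf y)$ except with probability $\eta+T\lambda+G\xi(\pi)$. Hence $R(\pi)\le R(\pi')+2\eta+G\xi(\pi)$. The expected distance from $(m,\nu)$ to $(m',\nu')$ is at most $2\lambda+2\eta\le4\eta$, so $E_{\pi'}\Phi\le E_\pi\Phi+4L\eta$. Thus Eq. 6 is at most $v_T(\Phi)+(2+4L)\eta$. □

### 3.3 The Optimal Method

A plan is a table of size exponential in $T$, but a good one can be stored in a potential function. Let $\Gamma$ be the set of matrices in $[-G,G]^{\mathcal C\times Y}$ whose entries are multiples of $\eta/T$. For $g\in\Gamma$, let $g^{[y]}$ be the matrix with entries $g_c(y')-g_c(y)$. Then $\langle g^{[y]}_c,m\rangle=\langle g_c,m-e_y\rangle$ for $m\in\Delta$.

For a *state* $A\in\mathbb R^{\mathcal C\times Y}$, define

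$$\Psi_T(A)=\min_{q\in\Delta}\max_{(m,\nu)\in\Omega}\Big\{\sum_c\nu(c)\big(\langle q,c\rangle+\langle A_c,m\rangle\big)-\Phi(m,\nu)\Big\},\tag{7}$$

$$\Psi_{t-1}(A)=\min_{g\in\Gamma}\max_{y\in Y}\Psi_t\big(A+g^{[y]}\big).\tag{8}$$

The recursion resembles that of a drifting game [20]. The difference is that the vote $m$ at an example is unknown, so the state records the past as a linear function of $m$. Figure 1 gives the resulting method. Ties are broken by a fixed rule. The state of a point depends only on the labels it has received, so it can also be computed at test points.

> **Input:** a sample $\{(x_i,c_i)\}$, a base learner, a benchmark $\Phi$, an integer $T$ and an accuracy $\eta$.
>
> 1. Tabulate $\Psi_T,\dots,\Psi_0$. Give every point the state $A(x)=0$.
> 2. **For** $t=1,\dots,T$:
>    - (a) Let $g^x\in\Gamma$ attain the minimum in Eq. 8 at $A(x)$.
>    - (b) Obtain $f_t\in\mathcal F$ minimizing $\sum_i g^{x_i}_{c_i}(f(x_i))$.
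>    - (c) Set $A(x):=A(x)+(g^x)^{[f_t(x)]}$.
> 3. Return $h$, where $h(x)$ attains the minimum in Eq. 7 at $A(x)$.

Figure 1: Method *OPT-CSB (Optimal Cost Sensitive Boosting)*.

### 3.4 A Universal Convex Loss

OPT-CSB is tailored to one benchmark. We next construct a convex objective that serves all losses.

A *surrogate of slope $B$* is a loss $\psi$ with two properties. First, each $\psi(\cdot,c)$ is convex and $B$-Lipschitz for $\|\cdot\|_1$. Second, every $m\in\Delta$ has a prediction $d(m)\in\Delta$ such that $\langle d(m),c\rangle\le\psi(m,c)$ for all $c$.

For $P\in\Delta(\mathcal C)$, let $\beta(P)=\min_yE_Pc_y$. The $k$ polytopes $\{P:\beta(P)=E_Pc_y\}$ cover $\Delta(\mathcal C)$. Let $\mathcal P$ be the set of their vertices, which includes all point masses. Introduce a score $s_{P,c}$ for each $P\in\mathcal P$ and each $c$ in its support, and let $J$ be the number of scores. The *multi-hinge loss* is

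$$U(s,c)=\max_{P\in\mathcal P:\ P(c)>0}\big\{\beta(P)+s_{P,c}-E_{c'\sim P}\,s_{P,c'}\big\}.\tag{9}$$

The losses of Fathony et al. [7] and Duchi et al. [6] have a similar form, with one score vector shared by all $P$. Giving each $P$ its own scores yields part (b) below.

**Proposition 3.3.**

*(a) For every $s$ there is $d(s)\in\Delta$ with $\langle d(s),c\rangle\le U(s,c)$ for all $c$.*

*(b) For every surrogate $\psi$ of slope $B$, there are vectors $w_{P,c}\in[-2B-1,2B+1]^k$ such that the scores $s_{P,c}=\langle w_{P,c},m\rangle$ satisfy $U(s,c)\le\psi(m,c)$ for all $m$ and $c$.*

*Proof.* (a) For $P\in\mathcal P$ we have $E_PU(s,c)\ge\beta(P)$, because the centered scores average to zero. Both sides are linear in $P$ on each polytope, so the inequality holds for all $P$. Thus $\max_P\min_dE_P[\langle d,c\rangle-U(s,c)]\le0$, and the minimax theorem gives $d(s)$.

(b) Extend each $\psi(\cdot,c)$ to a convex $B$-Lipschitz function on $\mathbb R^k$. Fix $P$, and let $z$ minimize $E_P\psi(\cdot,c)$ over $\Delta$. By optimality, there are subgradients $a_c$ of $\psi(\cdot,c)$ at $z$ such that $\|a_c\|_\infty\le B$ and $\langle E_Pa_c,m-z\rangle\ge0$ on $\Delta$.

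Let $d(z)$ be the prediction supplied by $\psi$, and set

$$s_{P,c}=\langle d(z),c\rangle+\langle a_c,m-z\rangle .$$

On $\Delta$ this has the required form. Also $s_{P,c}\le\psi(m,c)$ and $E_Ps_{P,c}\ge\beta(P)$. Hence the term for $P$ in Eq. 9 is at most $\psi(m,c)$. □

Figure 2 minimizes $U$ by the Frank–Wolfe method [8], which is also the optimization scheme of [15]. Let $U_\tau$ be $U$ with the maximum replaced by the soft maximum $\tau\ln\sum\exp(\cdot/\tau)$. Put $B'=k(2B+1)$. An *atom* is a function $x\mapsto\pm B'\,I(f(x)=y)$ with $f\in\mathcal F$ and $y\in Y$, where $I$ is the indicator.

> **Input:** a sample $\{(x_i,c_i)\}$, a base learner, a slope $B$ and an integer $T'$.
>
> 1. Set all score functions to zero, and set $\tau=B'\sqrt{32/(T'\ln J)}$.
> 2. **For** $t=1,\dots,T'$:
>    - (a) For each score $j$, use $2k$ calls to find an atom $a_j$ minimizing $\sum_i\partial_jU_\tau(s(x_i),c_i)\,a_j(x_i)$.
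>    - (b) Set $s:=(1-\alpha_t)s+\alpha_ta$, where $\alpha_t=2/(t+1)$.
> 3. Return $h(x)=d(s(x))$.

Figure 2: Method *MH-CSB (Cost Sensitive Boosting with the Multi-Hinge Loss)*.

## 4 Optimality Analysis

We now show that every calibrated law can be imposed on every booster. For $0<\delta<1$ and $m\in\Delta$, write $Km=(1-\delta)m+\delta u$. The following lemma is a form of the reverse hypercontractive inequality of Mossel, Oleszkiewicz and Sen [16]. We include a proof. The important feature is that the constant does not depend on $|X|$.

**Lemma 4.1.** *Let $Z\in Y^X$ have independent coordinates. Given $Z$, let $F\in Y^X$ have independent coordinates with $F_x\sim Ke_{Z_x}$. For every nonempty $\mathcal S\subseteq Y^X$,*

$$E\ln\frac1{\Pr(F\in\mathcal S\mid Z)}\le\frac k\delta\,\ln\frac1{\Pr(F\in\mathcal S)} .$$

*Proof.* Put $\rho=\delta/k$. We prove that every positive function $w$ satisfies

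$$\rho\,E\ln E[w(F)\mid Z]\ge\ln E[w(F)^\rho].\tag{10}$$

The lemma follows by letting $w$ decrease to the indicator of $\mathcal S$.

Suppose first that $|X|=1$, and scale $w$ so that $Ew(F)=1$. Every label has conditional probability at least $\rho$. So the conditional law of $F$ is $\rho\,\mathrm{Law}(F)+(1-\rho)\mathrm{Law}(F'\mid Z)$ for some $F'$ with the same law as $F$. By Jensen's inequality,

$$E\ln E[w(F)\mid Z]\ge E\ln\big(\rho+(1-\rho)w(F')\big).$$

For $v>0$ we claim that

$$\ln(\rho+(1-\rho)v)\ge\frac{v^\rho-1}\rho-\rho(v-1).$$

The difference vanishes at $v=1$ and has derivative $\frac{1-\rho}{\rho+(1-\rho)v}+\rho-v^{\rho-1}$. For $v\le1$ this is nonpositive, since $\rho+(1-\rho)v\ge v^{1-\rho}$ and $v^{\rho-1}\ge1$. For $v\ge1$ it is at least $(1-\rho)/v+\rho-v^{\rho-1}$, which is nonnegative by the inequality of arithmetic and geometric means. This proves the claim. Taking expectations and using $a-1\ge\ln a$ gives Eq. 10.

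For the induction, split the coordinates into two blocks and let $w_1(F_1,Z_2)=E[w(F_1,F_2)\mid F_1,Z_2]$. Then

$$\rho\,E\ln E[w(F)\mid Z]\ \ge\ E_{Z_2}\ln E_{F_1}w_1^\rho\ \ge\ \ln E_{F_1}\exp\big(\rho E_{Z_2}\ln w_1\big)\ \ge\ \ln E[w(F)^\rho].$$

The first and last steps apply Eq. 10 to the two blocks. The middle step is the convexity of log-sum-exp. □

**Theorem 4.2.** *Let $\pi$ be calibrated with profile $\mu$, and let $0<\epsilon<1$. There is an $N$ with the following property. For every $T$-call booster, there is an instance with $|\mathcal F|\le N$ in which some vote has profile within $\epsilon$ of $\mu$, and on which*

$$E\,\mathrm{cost}(h)\ge R(\pi)-\epsilon .$$

*Proof.* **The instance.** Choose $\delta$ and an integer $N_{T+1}$ with $2\delta+\sqrt{k/N_{T+1}}\le\epsilon^2/8$. Let $b=\epsilon/(12T)$. For $t=T,\dots,1$, put

$$a_t=\frac b{N_{t+1}+\dots+N_{T+1}},\qquad N_t=\big\lceil a_t^{-k/(\delta b)}\ln(1/b)\big\rceil .$$

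Let $N=N_1+\dots+N_{T+1}$. This fixes the booster's sample size $n$. Choose $|X|$ so large that $n^2/|X|\le\epsilon/4$, and that the empirical law of $|X|$ draws from $\mu$ has expected distance at most $\epsilon^2/8$ from $\mu$.

For each $x\in X$, independently draw $(m_x,\nu_x,\mathbf y_x)\sim\pi$. Under $D$, the point $x$ is uniform and $c\sim\nu_x$. The class $\mathcal F$ consists of $T+1$ layers, all of whose entries are drawn conditionally independently.

- Layer $t\le T$ has $N_t$ members, each with $f(x)\sim Ke_{y_{x,t}}$.
- Layer $T+1$ has $N_{T+1}$ members, each with $f(x)\sim Km_x$.

Let $H$ be the uniform vote of the last layer. We have $E\|H(x)-m_x\|_1\le2\delta+\sqrt{k/N_{T+1}}$. So the profile of $H$ has expected distance at most $\epsilon^2/4$ from $\mu$, and it is within $\epsilon$ except with probability $\epsilon/4$.

**Each call reaches at most one new layer.** Consider the *restricted run*, in which call $t$ is answered from layers $1,\dots,t$ only. Let $\mathcal G_t$ be the information consisting of the sample, the booster's random bits, all layers before $t$, and the prefixes $y_{x,<t}$ for all $x$. The order submitted in call $t$ of the restricted run is determined by $\mathcal G_t$.

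Suppose that the sample points are distinct, which fails with probability at most $\epsilon/4$. Given $\mathcal G_t$, the variables attached to different points are independent. The earlier layers were generated from $y_{x,<t}$ by independent noise, so they carry no further information. Hence

$$p_x:=E[m_x\mid\mathcal G_t]$$

equals $E_\pi[m\mid y_{<t},c]$ at a sample point and $E_\pi[m\mid y_{<t}]$ elsewhere. Eq. 4 and the tower property give

$$E[e_{y_{x,t'}}\mid\mathcal G_t]=p_x\qquad\text{for }t\le t'\le T .$$

It follows that, given $\mathcal G_t$, *every individual member of layers $t,\dots,T+1$ has the same law* $P_t=\bigotimes_xKp_x$.

Let $\mathcal S$ be the shortest initial segment of the submitted order with $P_t(\mathcal S)\ge a_t$, and let $f^\circ$ be its last element. Then $P_t(\mathcal S\setminus\{f^\circ\})<a_t$. By a union bound, except with probability $b$, no member of a layer after $t$ strictly precedes $f^\circ$.

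Apply Lemma 4.1, conditionally on $\mathcal G_t$, to $Z=(y_{x,t})_{x\in X}$. By Markov's inequality, except with probability $b$,

$$\Pr(F\in\mathcal S\mid Z)\ge a_t^{k/(\delta b)} .$$

Given $Z$ and $\mathcal G_t$, the members of layer $t$ are independent copies of $F$. By the choice of $N_t$, they then all miss $\mathcal S$ with probability at most $b$.

Thus, except with probability $3b$, some member of layer $t$ precedes or equals every member of the later layers. In that case the restricted answer is the true answer. Summing over $t$, the two runs coincide except with probability $\epsilon/4+3Tb=\epsilon/2$.

**The cost.** The output of the restricted run is determined by $\mathcal G_{T+1}$. At a point outside the sample, the conditional law of $\nu_x$ given $\mathcal G_{T+1}$ is its law under $\pi$ given $\mathbf y_x$. The expected cost at such a point is therefore at least $R(\pi)$. So the restricted run has expected cost at least $R(\pi)-n/|X|$, and the true run has expected cost at least $R(\pi)-3\epsilon/4$.

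These expectations include the choice of the instance. Instances in which the profile of $H$ is farther than $\epsilon$ from $\mu$ contribute at most $\epsilon/4$. One of the remaining instances has the required property. □

The instance is fixed before the booster runs, and every call is answered exactly. Together with Section 3, this gives our main result.

**Theorem 4.3.** *For every $T\ge1$ and every $L$-Lipschitz benchmark $\Phi$,*

$$\mathrm{Reg}_T(\Phi)=v_T(\Phi).$$

*Moreover, let $0<\epsilon<1$, $\eta=\epsilon/(7+4L)$ and $G=k\ell T/\eta^2$. With $T$ calls and $n\ge8T^3G^2\eta^{-2}\ln N$ examples, OPT-CSB satisfies*

$$E\,\mathrm{cost}(h)\le\Phi[H]+\mathrm{Reg}_T(\Phi)+\epsilon$$

*for every instance and every vote $H$. If $\Phi$ is a loss, then $n\ge T\ln N/(2\eta^2)$ suffices. Given access to values of $\Phi$, the potentials can be tabulated to the required accuracy in time $(k\ell T(1+L)/\epsilon)^{O(k\ell)}$.*

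*Proof.* Apply Theorem 4.2 to a maximizer in Eq. 5. The resulting vote has $\Phi[H]\le E_\pi\Phi+L\epsilon$. Letting $\epsilon\to0$ gives $\mathrm{Reg}_T(\Phi)\ge v_T(\Phi)$.

For the converse, take the plan of Proposition 3.2 and round its weights toward zero to multiples of $\eta/T$. This changes $\phi$ by at most $2\eta$. The maxima over $\Omega$ and over $\mathbf y$ commute. By backward induction, $\Psi_0(0)$ is therefore the least value of $\max_\Omega(\phi-\Phi)$ among plans whose weight matrices lie in $\Gamma$. Figure 1 executes a plan that attains this value, and

$$\Psi_0(0)\le v_T(\Phi)+(4+4L)\eta .$$

Every reachable state has entries in $[-2TG,2TG]$ that are multiples of $\eta/T$. So there are at most $(4T^2G/\eta+1)^{k\ell}$ states. On these states, the expression in Eq. 7 is $O(TG+L)$-Lipschitz in $(q,m,\nu)$. A grid search finds a prediction $q$ together with an upper bound on its value that exceeds $\Psi_T(A)$ by at most $2\eta$. Using these bounds in Eq. 8 costs another $2\eta$ and gives the stated running time.

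With the stated sample size, the first bound of Proposition 3.1 adds at most $\eta$. For a loss, we use the second bound. In either case

$$E\,\mathrm{cost}(h)\le\Phi[H]+v_T(\Phi)+(7+4L)\eta .$$

Since $\epsilon$ is arbitrary, $\mathrm{Reg}_T(\Phi)\le v_T(\Phi)$. □

One may also start from an assumption about the best vote. Let $\mathcal M$ be a nonempty closed convex set of laws on $\Omega$. It may describe one margin distribution, a weak learning condition, or a bound on the noise. Consider the instances in which some vote has profile within $\delta$ of $\mathcal M$. Let $\mathrm{Opt}_T(\mathcal M)$ be the limit, as $\delta\to0$, of the minimax expected cost of $T$-call boosters on these instances.

**Corollary 4.4.** $\mathrm{Opt}_T(\mathcal M)=\max\{R(\pi):\pi\text{ is calibrated and has profile in }\mathcal M\}$.

*Proof.* Theorem 4.2 gives the lower bound. For the upper bound, apply the minimax theorem to $E_\pi\Lambda$, over all plans and all laws with profile in $\mathcal M$. The infimum over plans is $R(\pi)$ if $\pi$ is calibrated and $-\infty$ otherwise. So the stated maximum equals $\inf_{g,q}\max_{\mu\in\mathcal M}E_\mu\phi$. Now use Proposition 3.1 and the fact that each $\phi$ is Lipschitz. □

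For a single finitely supported profile, this maximum is a finite linear program. Consider two balanced classes with deterministic labels and zero-one costs. If the wrong label always receives the vote $(1-\gamma)/2$, then Eq. 4 forces independent mistakes. The value is the binomial tail of boost-by-majority [9].

*Example.* Suppose instead that, in each class, the wrong label receives $0.1$ on half of the examples and $0.4$ on the other, harder, half. We claim that $\mathrm{Opt}_3=0.22$.

Under Eq. 4, each label is wrong with probability $0.25$, and with conditional probability at most $0.4$. The first two labels are both wrong with some probability $a\le0.1$. The majority then errs with probability at most $a+0.4(0.5-2a)\le0.22$.

For equality, treat the classes symmetrically, place all mistakes of the first two labels on hard examples, and draw the third label from $m$. Writing W for wrong and R for right, Eq. 4 gives these probabilities.

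| WWW | WWR | WRW | RWW | WRR | RWR | RRW | RRR |
|---|---|---|---|---|---|---|---|
| 0.04 | 0.06 | 0.06 | 0.06 | 0.09 | 0.09 | 0.09 | 0.51 |

The Bayes cost is $0.22$, as claimed. Conditionally independent mistakes, at rates $z\in[0.1,0.4]$ with mean $0.25$, give at most $E[3z^2-2z^3]\le0.19$. Dependent labels are therefore needed already for three calls.

We next show that, for losses, gradient boosting on one convex objective gives up only a polynomial factor in the number of calls when $\mathcal C$ is fixed.

**Theorem 4.5.** *Run MH-CSB with slope $B$ for $T'$ rounds, and put*

$$\varepsilon=12k(2B+1)\sqrt{\frac{\ln J}{T'}}+\sqrt{\frac{JT'\ln(2kN)}{2n}} .$$

*The following hold for every instance and every vote $H$.*

*(a) $E\,\mathrm{cost}(h)\le\psi[H]+\varepsilon$ for every surrogate $\psi$ of slope $B$.*

*(b) $E\,\mathrm{cost}(h)\le\Phi[H]+\mathrm{Reg}_T(\Phi)+\varepsilon$ for every $T\le B$ and every Lipschitz loss $\Phi$, convex or not.*

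*Proof.* (a) By Proposition 3.3(b), there are score functions $s^*$, each in the convex hull of the atoms, with $U(s^*(x),c)\le\psi(H(x),c)$.

Between two score vectors bounded by $B'$, each term of Eq. 9 changes by at most $4B'$. The second derivative of $U_\tau$ along the segment between them is a variance divided by $\tau$, so it is at most $M=16B'^2/\tau$. Let $\mathcal E_t=\hat EU_\tau(s)-\hat EU_\tau(s^*)$ after round $t$. Convexity and the choice of the atoms give

$$\mathcal E_t\le(1-\alpha_t)\mathcal E_{t-1}+M\alpha_t^2/2,$$

so $\mathcal E_t\le2M/(t+1)$ by induction.

We also have $U\le U_\tau\le U+\tau\ln J$. By Proposition 3.3(a), the sample cost of $h$ is thus at most

$$\hat E\psi(H(x),c)+\tau\ln J+\frac{32B'^2}{\tau T'}\le\hat E\psi(H(x),c)+12B'\sqrt{\frac{\ln J}{T'}} .$$

There are at most $(2kN)^{JT'}$ possible outputs, and the maximal inequality gives (a).

(b) For any $\epsilon>0$, Proposition 3.2 and Theorem 4.3 give a plan with $\phi\le\Phi+\mathrm{Reg}_T(\Phi)+\epsilon$. Let $d(m)$ be the mean of $q_{\mathbf y}$ when the $y_t$ are drawn independently from $m$. Averaging Eq. 3 over these draws gives $\langle d(m),c\rangle\le\phi(m,c)$. The left side is $T$-Lipschitz in $m$, by coupling the draws. Hence

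$$\psi(m,c)=\min_{z\in\Delta}\{\phi(z,c)+T\|m-z\|_1\}$$

lies between $\langle d(m),c\rangle$ and $\phi(m,c)$. It is convex and $T$-Lipschitz, so it is a surrogate of slope $B$. Apply (a) and let $\epsilon\to0$. □

Part (b) concerns losses only. A plan can also exploit assumptions on the noise, because the maximum in Eq. 3 is taken after averaging over $\nu$.

## 5 Applications

We return to the two objectives of [15]. For $0\le\gamma<1$ and $p\ge1$, define the losses

$$\Phi_\gamma(m,c)=\max\{c_y: m_y\ge\max_{y'}m_{y'}-\gamma\},\qquad L_p(m,c)=\sum_yc_ym_y^p .$$

The first charges a vote for the worst label within $\gamma$ of the winner. In particular, $\Phi_0$ is the cost of the plurality vote with unfavorable tie-breaking.

Call a factor $\alpha$ *attainable* for $\Phi$ if, for every $\epsilon>0$, there are a $T$ and a $T$-call booster with $E\,\mathrm{cost}(h)\le\alpha\Phi[H]+\epsilon$ for all instances and votes. *Zero-one costs* are the vectors $\mathbf 1-e_y$. By *general costs* we mean any finite $\mathcal C$ that contains $e_1,\dots,e_k$.

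| Loss | Costs | Least attainable factor |
|---|---|---|
| $\Phi_\gamma$, $\gamma>0$ | zero-one | $(1+\gamma)/(2\gamma)$ |
| $\Phi_\gamma$, $\gamma>1-2/k$ | general | $(1+\gamma)/(2-k(1-\gamma))$ |
| $\Phi_\gamma$, $\gamma\le1-2/k$ | general | none |
| $L_p$ | general | $k^{p-1}$ |

Table 1: Optimal approximation factors over all boosters.

**Theorem 5.1.** *The least attainable factors are those of Table 1, and MH-CSB attains each finite one.*

*Proof.* **Upper bounds.** By Theorem 4.5(a), it suffices to find a surrogate below $\alpha\Phi$. For $0\le\theta<1/k$, consider the hinge loss of Lee, Lin and Wahba [13], scaled as

$$\psi_\theta(m,c)=\frac1{1-k\theta}\sum_yc_y(m_y-\theta)_+ .$$

Since $\sum_y(m_y-\theta)_+\ge1-k\theta$, this is a surrogate with $d(m)_y\propto(m_y-\theta)_+$.

For the second row, take $\theta=(1-\gamma)/2$. Every label with $m_y>\theta$ is within $\gamma$ of the winner, and $\sum_y(m_y-\theta)_+\le1-\theta$. So $\psi_\theta\le\frac{1-\theta}{1-k\theta}\Phi_\gamma$, which is the stated factor.

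For the last row, the tangent at $1/k$ gives $k^{p-1}m_y^p\ge(1/k+p(m_y-1/k))_+$. Hence $\psi_\theta\le k^{p-1}L_p$ for $\theta=(1-1/p)/k$.

For zero-one costs, identify $\mathbf 1-e_y$ with $y$. Then $\mathcal P$ consists of the uniform laws on nonempty sets $S\subseteq Y$. Putting $s_{S,y}=-m_y/\gamma$ in Eq. 9 gives

$$\max_{S\ni y}\ \frac1{|S|\gamma}\sum_{y'\in S\setminus\{y\}}(\gamma-m_y+m_{y'}),$$

which is a surrogate by Proposition 3.3(a). It vanishes when $\Phi_\gamma$ does. The term for $S=\{y\}$ is zero, and every other term is at most $1+(1-\gamma)/(|S|\gamma)\le(1+\gamma)/(2\gamma)$.

**Lower bounds.** Let $\mu$ be a profile with deterministic costs in which $E[m\mid c]$ is the same vector $z$ for all $c$. Draw all labels from $z$, independently of each other and of $(m,c)$. The resulting law is calibrated for every $T$. Its Bayes cost is $\beta(P)$, where $P$ is the law of $c$. The losses in Table 1 are bounded and upper semicontinuous, so Theorem 4.2 shows that every attainable $\alpha$ satisfies

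$$\alpha E_\mu\Phi\ge\beta(P).\tag{11}$$

For general costs, take $c$ uniform on $e_1,\dots,e_k$, so that $\beta(P)=1/k$. For $L_p$, take $m=u$. Eq. 11 then gives $\alpha\ge k^{p-1}$.

For $\Phi_\gamma$, fix $0\le\theta<\min\{(1-\gamma)/2,\,1/k\}$. Given $c=e_y$, let $m=e_y$ with probability $(1/k-\theta)/(1-\theta)$. Otherwise let $m=\theta e_y+(1-\theta)e_{y'}$ for a uniform $y'\ne y$. Then $E[m\mid c]=u$. The loss $\Phi_\gamma$ is one in the first case and zero in the second, so Eq. 11 gives

$$\alpha\ge\frac{1-\theta}{1-k\theta}.$$

Letting $\theta$ increase to its limit proves the second and third rows. The same construction on two labels, with the two corresponding zero-one cost vectors, gives $\alpha\ge(1-\theta)/(1-2\theta)$ and proves the first row. □

These lower bounds hold for much smaller classes than Theorem 4.2 requires. Use $s$ hypotheses drawn from the votes $m_x$, where $s$ depends only on $k$ and the accuracy. Add $N-s$ decoys whose entries are drawn independently from $z$. Given a sample of distinct points, the decoys and any one of the $s$ hypotheses are independent and identically distributed. In a run on these $N-s+1$ hypotheses, at most $T$ of them would change the run if deleted.

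By symmetry and a union bound, the run on the full class equals the run on the decoys except with probability $sT/(N-s+1)$. The run on the decoys has expected cost at least $\beta(P)-n/|X|$. Improving any factor in Table 1 by a fixed amount therefore takes $\Omega(N)$ calls, for sufficiently small $\epsilon$.

This also answers the question of the role of $p$. For general costs, no booster approximates the plurality cost $\Phi_0$ within any factor, whatever loss it minimizes. Once $L_p$ is scaled so that it bounds a cost, it is pointwise at least a hinge loss of slope $p$.

## 6 Concluding Remarks

We have determined the optimal worst-case guarantee of cost-sensitive boosting for each number of calls, and have given a reweighting method that attains it. For guarantees expressed by a loss function, the gradient boosting approach of [15] is sufficient once the $p$-norm loss is replaced by the multi-hinge loss.

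Two limitations remain. The exact lower bound uses classes with $\ln N=(kT/\epsilon)^{O(T)}$, and simple base classes can be boosted with fewer calls [1]. The running times are polynomial only when the set of cost vectors is fixed. It would be useful to know which cost structures admit optimal plans that can be computed in time polynomial in $k$.
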